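\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\Kk}{\mathcal K}
\newcommand{\Cc}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Minimum-Time Escape from the Range-Limited Field of View of a Reeds--Shepp Pursuer: One Strategy for Every Aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An omnidirectional evader tries to leave a bounded field of view carried by a Reeds--Shepp pursuer. We find an optimal strategy of the pursuer in closed form, for every speed ratio $\nu>0$ and for a class of sensors that contains the disc and all forward sectors and annular sectors of half-angle at most $\pi/2$. Whenever some strategy keeps the evader in view until a given deadline, this one does so within an arbitrarily small tolerance in position. The pursuer steers toward the evader and backs away from it, except when the evader is beyond an explicit far front. For the sensors just named, the front depends on the range, on $\nu$ and on the time left, but not on the aperture. The level sets of the escape time are then determined by a one-player problem and by their half-width, which is the largest fixed point of a monotone map on functions of one variable. Perpetual surveillance is possible from some state exactly when $\nu\le1$ and the range is at least $\nu$ turning radii. For sectors we give the holding region explicitly and, for $\nu>1$ and long range, express the escape time through that of the unbounded cone. The strategy remains optimal for the corresponding sensors of revolution in every dimension.
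\end{abstract}

\section{Introduction}\label{sec:intro}
A camera sees only within a finite angle and up to a finite range. The classical surveillance--evasion games keep one of these limits and drop the other. For a car that cannot reverse, Dobbie (1966) and Lewin and Breakwell (1975) use a disc, and Lewin and Olsder (1979) an unbounded cone. The same division appears for differential-drive robots (Saavedra and Ruiz 2024; Ruiz 2026c). For the car of Reeds and Shepp (1990), Ruiz (2026a,b) solved the unbounded convex cone at every speed ratio, by building the escape time from the characteristics of Isaacs (1965) and verifying it regime by regime. Finite range is left there as a separate problem. Patsko and Turova (2001) computed level sets for a detection set attached to a forward-only car, but we know of no analytic solution for a car-like pursuer that keeps both limits.

In the unbounded cone the pursuer should always reverse. With a finite range, reversing protects the sides but pushes the evader toward the far boundary, and driving forward does the opposite. The evader can exploit this conflict: the true escape time can be finite where the two threats, taken separately, both give an infinite one (Section~\ref{sec:faster}). We show that the conflict has a simple resolution. The far threat can be computed on its own, and the pursuer should reverse until that threat becomes binding.

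\paragraph{Contributions} The results hold for the admissible sensors of Section~\ref{sec:setting}. These are compact and symmetric, remain closed under turning toward the heading axis, and have a convex far boundary with no gaps along the heading.
\begin{enumerate}[label=(\roman*)]
\item For every $\nu>0$ and every deadline, a closed-form sampled feedback is optimal for the pursuer, up to an arbitrarily small tolerance in position (Theorem~\ref{thm:rule}). One feedback serves all sectors of half-angle at most $\pi/2$, all such annular sectors and the disc of a given range.
\item The level sets of the escape time are given by the far front, a one-player problem and one scalar function (Theorem~\ref{thm:time}). For a forward sensor, only paths with at most three elementary pieces need to be tested (Proposition~\ref{prop:test}).
\item The holding region is nonempty exactly when $\nu\le1$ and the range is at least $\nu$ (Corollary~\ref{cor:kind}). For sectors and discs it is explicit (Corollary~\ref{cor:slow}).
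\item For a faster evader and a sector of long range, the escape time is the minimum of two explicit functions (Corollary~\ref{cor:fast}).
\item The strategy and the escape time carry over to sensors of revolution in $\R^d$ (Theorem~\ref{thm:dim}).
\end{enumerate}

Two limitations should be stated. First, the scalar function in (ii) is characterized and is the limit of a monotone iteration, but in general we have no closed form for it; the pursuer's strategy does not use it. Second, the value is understood at every state in the sense of Krasovskii and Subbotin (1988), which allows the tolerance in (i). For the zero-tolerance values of Ruiz (2026a,b) we prove equality only for sectors, at interior continuity points if $\nu\le1$ and generically if $\nu>1$ (Appendix~\ref{app:zero}).

The proofs construct no singular surface. The steering relay comes from Ruiz (2026a), and the rotating half-planes behind the far front are those of the committed heading of Ruiz (2026b, Section~5.3). The tracking estimate is the extremal aiming of Krasovskii and Subbotin. In linear games with a scalar control, optimal switching surfaces can be built from the level sets of the value (Patsko 2006). Here the speed plays the role of that control, and a suitable non-Euclidean norm lets us replace the unknown level sets by an explicit front.

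Section~\ref{sec:setting} states the game and Section~\ref{sec:struct} derives three properties of its level sets. Sections~\ref{sec:rule} and~\ref{sec:time} give the strategy and the escape time, Section~\ref{sec:sectors} treats the game of kind and the sectors, and Section~\ref{sec:dim} higher dimensions.

\section{Formulation and known results}\label{sec:setting}
We use the normalized model of Ruiz (2026a), in which the pursuer's maximum speed, maximum turn rate and minimum turning radius equal $1$. The evader's position $z=(x,y)$ in the pursuer's frame, with $y$ along the heading, obeys
\begin{equation}\label{eq:dyn}
\dot z=u-v\,e_y-\omega Jz,\qquad J(x,y)=(-y,x),
\end{equation}
where $|u|\le\nu$ and $(v,\omega)$ lies in the bow tie $|\omega|\le|v|\le1$. The convex hull of the bow tie is the square $[-1,1]^2$. Let $\rho=|z|$, let $\varphi$ be the bearing measured clockwise from $e_y$, and put
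\[
n(\theta)=(\sin\theta,\cos\theta),\qquad p(z,m)=ym_x-xm_y=-m\cdot Jz .
\]
Then $m\cdot\dot z=m\cdot u-vm_y+\omega\,p(z,m)$. The game is invariant under $x\mapsto-x$ with $\omega\mapsto-\omega$, and under $y\mapsto-y$ with $(v,\omega)\mapsto(-v,-\omega)$.

\paragraph{Sensors} Let $Q=\{x\ge0,\ y\ge0\}$. A set $E\subset Q$ is \emph{closed under turning} if, with each of its points, it contains the points of $Q$ that have the same $\rho$ and a smaller bearing. We write $E^\uparrow=E+[0,\infty)e_y$.

\begin{definition}
A nonempty compact set $K$, symmetric about the $y$-axis, is an \emph{admissible sensor} if it either lies in $\{y\ge0\}$ (\emph{one-sided}) or is also symmetric about the $x$-axis (\emph{two-sided}), and if $F=K\cap Q$ satisfies:
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $F$ is closed under turning;
\item $F=F^\uparrow\cap V$ for a compact convex set $V$ symmetric about the $y$-axis.
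\end{enumerate}
\end{definition}
The sector $\{|\varphi|\le\alpha,\ \rho\le L\}$ with $0<\alpha\le\pi/2$, the same sector with a minimum range, and the disc $\{\rho\le L\}$ are admissible, all with $V$ the disc of radius $L$. For a convex one-sided $K$ we may take $V=K$, and (A1) says that $p(z,m)\ge0$ for outer normals $m$ at points with $x>0$. This survives a forward shift, so a sector mounted ahead of the car is admissible too.

Let $\ell(\theta)=\max_{z\in V}z\cdot n(\theta)$. A point of $F^\uparrow$ that lies below a point of $V$ belongs to $V$, so
\begin{equation}\label{eq:F}
F=\{z\in F^\uparrow:\ z\cdot n(\theta)\le\ell(\theta)\ \text{for }0\le\theta\le\pi/2\}.
\end{equation}
The \emph{fold} is $\pi z=(|x|,y)$ for a one-sided sensor and $\pi z=(|x|,|y|)$ for a two-sided one. Its range is denoted by $\Pi$.

\paragraph{Results used here} A closed set $\mathcal S\subset[0,\infty)\times\R^2$ is \emph{stable} if, for every $(T,z)\in\mathcal S$ and every constant $u$, some control with values in the square keeps $(T-t,z(t))\in\mathcal S$ for $0\le t\le T$. There is a largest stable subset $\Kk$ of $[0,\infty)\times K$; let $K_T$ be its slices and $F_T=K_T\cap Q$. The following facts are the alternative theorem and the characterization of discriminating domains (Krasovskii and Subbotin 1988, Chapter~2; Cardaliaguet 1996), applied to the state $(T,z)$.
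\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item A closed set is stable if and only if every proximal normal $(\mu,m)$ at each of its points $(T,z)$ with $T>0$ satisfies
\begin{equation}\label{eq:normal}
\mu+|m_y|+|p(z,m)|\ge\nu|m| .
\end{equation}
\item $z\in K_T$ if and only if a pursuer with controls in the square has a nonanticipative strategy that keeps the state in $K$ on $[0,T]$.
\item If $z\notin K_T$, there are $\delta>0$ and an evader feedback which, for every sufficiently small sampling step and against every control in the square, brings the state to distance at least $\delta$ from $K$ by time $T$.
\end{enumerate}
The sets $K_T$ decrease with $T$ and share the symmetries of $K$. The \emph{escape time} is $W(z)=\sup\{T:z\in K_T\}$, so that $K_T=\{z\in K:W(z)\ge T\}$. The \emph{holding region} is $K_\infty=\bigcap_TK_T$.

\section{Structure of the level sets}\label{sec:struct}
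Throughout, $K$ is admissible and $\nu>0$.

\subsection{Turning toward the axis}
\begin{lemma}\label{lem:turn}
Every $F_T$ is closed under turning.
\end{lemma}
\begin{proof}
Enlarge each $F_T$ by turning its points toward the axis, and unfold by symmetry. The resulting set $\widehat\Kk\supset\Kk$ is closed and lies in $[0,\infty)\times K$ by (A1). It suffices to verify~\eqref{eq:normal} for it.

Let $(\mu,m)$ be a proximal normal at $(T,z)$, with $T>0$ and $z\in Q$. If $z\in F_T$, it is also a proximal normal to $\Kk$. Otherwise $z\ne0$ comes from some $\tilde z\in F_T$ of bearing $\tilde\varphi\in(\varphi,\pi/2]$. The slice of $\widehat\Kk$ then contains an arc of the circle about the origin on both sides of $z$, so $m$ is parallel to $z$. Let $\tilde m$ be the image of $m$ under the rotation that takes $z$ to $\tilde z$.

At fixed time and radius, the distance from a point of $Q$ to $\widehat\Kk$ does not decrease with the bearing. Indeed, a competitor can be folded into $Q$, and its bearing can then be lowered if it is too large. For small $s>0$ the point $(T+s\mu,\tilde z+s\tilde m)$ is therefore at least as far from $\widehat\Kk$ as $(T+s\mu,z+sm)$. Hence $(\mu,\tilde m)$ is a proximal normal to $\Kk$ at $(T,\tilde z)$, and $\mu+|m|\cos\tilde\varphi\ge\nu|m|$. Since $\cos\varphi\ge\cos\tilde\varphi$, \eqref{eq:normal} holds at $z$.
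\end{proof}

\subsection{The far front}
With $a_+=\max(a,0)$, define for $T\ge0$ and $0\le\theta\le\pi/2$
\begin{equation}\label{eq:g}
g(T,\theta)=\min_{0\le\tau\le T}\Bigl[\ell\bigl((\theta-\tau)_+\bigr)+\int_0^\tau\bigl(\cos(\theta-t)_+-\nu\bigr)\,dt\Bigr]
\end{equation}
and
\[
U_T=\{z:\ x\ge0,\ \ z\cdot n(\theta)\le g(T,\theta)\ \text{for }0\le\theta\le\pi/2\}.
\]
The set $U_T$ is closed, convex and closed under lowering $y$. The \emph{far front} is the graph of $b_T(x)=\max\{y:(x,y)\in U_T\}$. On the compact interval where $(x,0)\in U_T$, the function $b_T$ is concave, continuous and nonincreasing. The function $g$ is Lipschitz and nonincreasing in $T$, with $g(0,\cdot)=\ell$, and
\begin{equation}\label{eq:gdp}
g(T+s,\theta+s)\le g(T,\theta)+\int_\theta^{\theta+s}(\cos t-\nu)\,dt\qquad(s\ge0,\ \theta+s\le\pi/2).
\end{equation}
When $V$ is the disc, $\ell\equiv L$. The minimum in~\eqref{eq:g} is then attained at $\tau=T$ if $\nu\ge1$, and at $\tau=\min\{T,(\theta-\arccos\nu)_+\}$ if $\nu<1$.

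\begin{lemma}\label{lem:front}
$F_T\subset U_T$.
\end{lemma}
\begin{proof}
Suppose $K_T\ne\emptyset$, and let $\ell_T(\theta)$ be the maximum of $z\cdot n(\theta)$ over $K_T$. By symmetry and Lemma~\ref{lem:turn}, it is attained at a point $z\in Q$ of bearing $\varphi\le\theta$. There $p=p(z,n(\theta))=\rho\sin(\theta-\varphi)\ge0$.

Let the evader play $u=\nu n(\theta)$ for a short time $h$, and put $\theta'=(\theta-h)_+$. Stability gives $z'\in K_{T-h}$ with
\[
(z'-z)\cdot n(\theta')\ge h(\nu-\cos\theta-p)-O(h^2).
\]
Also $z\cdot n(\theta')=\ell_T(\theta)+hp+O(h^2)$; for $\theta<h$ this holds because $p\le\rho h$. Adding,
\[
\ell_T(\theta)\le\ell_{T-h}(\theta')+h(\cos\theta-\nu)+O(h^2),
\]
with a uniform error term. Iterate with $h=\tau/N$, let $N\to\infty$, and use $\ell_{T-\tau}\le\ell$ on $[0,\pi/2]$. This gives $\ell_T\le g(T,\cdot)$.
\end{proof}

The next estimate controls the front where it meets the axis.

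\begin{lemma}\label{lem:axis}
Let $\nu\ge1$ and $0<\theta<\pi/2$. If $\sigma=y\cos\theta-g(T,\theta)$ is positive and $\sigma\ge y-g(T,0)$, then $y\le\nu\tan(\theta/2)$.
\end{lemma}
\begin{proof}
Let $\tau$ attain the minimum in~\eqref{eq:g}, and put $\theta'=(\theta-\tau)_+$ and $I=\int_{\theta'}^\theta(1-\cos t)\,dt$. Since $(0,\ell(0))\in V$, we have $\ell(\theta')\ge\ell(0)\cos\theta'$. Hence
\[
\sigma\le y\cos\theta-\ell(0)\cos\theta'+(\nu-1)\tau+I,\qquad \sigma\ge y-\ell(0)+(\nu-1)\tau .
\]
Subtract $\cos\theta'$ times the second inequality from the first. As $\tau(1-\cos\theta')\le I$ and $1-\cos t=\tan(t/2)\sin t$, we obtain
\[
\sigma(1-\cos\theta')+y(\cos\theta'-\cos\theta)\le\nu I\le\nu\tan(\theta/2)(\cos\theta'-\cos\theta).
\]
This excludes $\theta'=\theta$, because $\sigma>0$, and the claim follows.
\end{proof}

\subsection{The near side}
For $M\ge0$ let $\|\cdot\|_M$ be the norm whose unit ball is the sum of the unit disc and the segment $[-M,M]e_y$. The gradient $m=m(\zeta)$ of $\frac12\|\zeta\|_M^2$ is Lipschitz, since this ball has a $C^{1,1}$ boundary. For $\zeta\ne0$,
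\[
m=\|\zeta\|_M\,\frac{\hat m}{1+M|\hat m_y|},
\]
where $\hat m$ is the unit outer normal of the ball at $\zeta/\|\zeta\|_M$. Thus each component of $m$ lies between $0$ and the same component of $\zeta$, we have $|m|\le\|\zeta\|_M\le|\zeta|\le(1+M)\|\zeta\|_M$, and
\begin{equation}\label{eq:stadium}
m_y<0\quad\Longrightarrow\quad\zeta=\|\zeta\|_M\,(\hat m-Me_y).
\end{equation}
If $\bar z$ is a point of a set nearest to $z$ in this norm, then $m(z-\bar z)\cdot d\le0$ for every direction $d$ in which one can leave $\bar z$ within the set.

\begin{definition}
Closed sets $G_T\subset F^\uparrow$, $T\ge0$, form a \emph{backing family} if:
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item whenever $(x,y)\in G_T$, we have $(x,0)\in U_T$ and $(x,y')\in G_T$ for all $y'\ge b_T(x)$;
\item whenever $z\in\Pi$, $\bar z$ is a point of $G_T$ nearest to $z$ in a norm $\|\cdot\|_M$, $m=m(z-\bar z)$ and $0<h\le\min(T,1)$, there is $\bar z'$ with $\pi\bar z'\in G_{T-h}$, $|\bar z'-\bar z|\le Ch$ and
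\[
m\cdot(\bar z'-\bar z)\ge h\bigl(\nu|m|+m\cdot(e_y+J\bar z)\bigr)-Ch^2 .
\]
Here $C$ depends only on $\nu$ and on a bound for $|z|$ and $|\bar z|$.
\end{enumerate}
\end{definition}
Condition (B2) says that the family gives way at least as fast as the evader can press on it while the pursuer plays $(v,\omega)=(-1,-1)$.

\begin{lemma}\label{lem:family}
The sets $G_T=F_T^\uparrow$ form a backing family.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:front} gives (B1). For (B2) write $\bar z=\tilde z+se_y$, with $\tilde z\in F_T$ and $s\ge0$. One can move up from $\bar z$, so $m_y\le0$. If $\bar x=0$, then $m_x\ge0$ because $x\ge0$. We claim that
\begin{equation}\label{eq:psign}
0\le p(\tilde z,m)\le p(\bar z,m).
\end{equation}
If $s=0$ and $\bar x>0$, Lemma~\ref{lem:turn} allows the direction $J\bar z$, which gives~\eqref{eq:psign}. If $s=0$ and $\bar x=0$, then $p(\bar z,m)=\bar ym_x\ge0$. If $s>0$, one can also move down, so $m_y=0$. If in addition $\bar x>0$, turning $\tilde z$ slightly shows that one can move left from $\bar z$. Thus $m_x\ge0$, and $0\le\tilde ym_x\le\bar ym_x$ is~\eqref{eq:psign}.

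Apply stability at $\tilde z$ with $u=\nu\hat m$, or with $u=0$ if $m=0$. This gives $\tilde z'\in K_{T-h}$ within $Ch$ of $\tilde z$, with
\[
m\cdot(\tilde z'-\tilde z)\ge h\bigl(\nu|m|-|m_y|-|p(\tilde z,m)|\bigr)-Ch^2 .
\]
Take $\bar z'=\tilde z'$ if $s=0$, and $\bar z'=(\tilde x',|\tilde y'|+s)$ if $s>0$. In both cases $\pi\bar z'\in G_{T-h}$, $|\bar z'-\bar z|\le Ch$ and $m\cdot(\bar z'-\bar z)=m\cdot(\tilde z'-\tilde z)$. Now use $m_y\le0$ and~\eqref{eq:psign}.
\end{proof}

\section{The optimal strategy}\label{sec:rule}
\subsection{The rule and the main result}
For $0<\varepsilon<\pi/2$ let $U_T^\varepsilon$ be defined like $U_T$, but using only the angles $0\le\theta\le\pi/2-\varepsilon$. Fix a deadline $T$ and a sampling step $h$. If the state $z$ at time $t=kh$ lies in $\Pi$, the pursuer holds until the next sampling time the control
\begin{equation}\label{eq:rule}
\omega=-1,\qquad v=\begin{cases}-1,& z\in U^\varepsilon_{T-t},\\ +1,& z\notin U^\varepsilon_{T-t}.\end{cases}
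\end{equation}
Outside $\Pi$ it uses the mirror image of this control. For a one-sided sensor, the pursuer therefore steers by $\omega=-\sgn x$ and reverses unless the evader is beyond the front. For a two-sided sensor it does the same with whichever end of the car is nearer to the evader. All these controls lie in the bow tie, and none depends on the evader's current velocity.

\begin{theorem}[Optimal strategy]\label{thm:rule}
Let $K$ be admissible and $\nu,T,\delta>0$. For every sufficiently small $\varepsilon>0$ there is $h_0>0$ such that, for $h<h_0$, the rule~\eqref{eq:rule} keeps $\dist(z(t),K)\le\delta$ on $[0,T]$, from every initial state in $K_T$ and against every measurable evader control. Moreover,
\[
F_T=F_T^\uparrow\cap U_T .
\]
\end{theorem}

By (S3), from a state outside $K_T$ no strategy achieves this for all $\delta$. So $W$ is the value of the game with vanishing tolerance at every state, and~\eqref{eq:rule} is optimal. Apart from the precision parameters, the rule depends on the sensor only through $V$. For a sector the pursuer does not need to know the aperture or the minimum range. If the range is so long that the front is never reached, the rule is the sampled relay of Ruiz (2026a,b).

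\subsection{Proof of Theorem~\ref{thm:rule}}
We prove a more general statement, which Section~\ref{sec:time} also uses.

\begin{lemma}\label{lem:main}
Let $(G_T)$ be a backing family. The guarantee of Theorem~\ref{thm:rule} holds from every $z$ with $\pi z\in G_T\cap U_T$. Consequently $G_T\cap U_T\subset F_T$.
\end{lemma}
\begin{proof}
Such a state lies in $K$ by~\eqref{eq:F}. Since $\dot\rho\le\nu+1$, all plays satisfy $\rho\le\rho_1=\max_K\rho+(\nu+1)T$.

\emph{Step 1: the near side.} Fix $\varepsilon$ and put $M=1/\sin\varepsilon$. Constants may now depend on $\varepsilon$. Let $e_k$ be the $\|\cdot\|_M$-distance from $\pi z(kh)$ to $G_S$, where $S=T-kh$, so that $e_0=0$. By symmetry assume $z=z(kh)\in\Pi$. Let $\bar z$ be a nearest point, $\zeta=z-\bar z$ and $m=m(\zeta)$.

We claim that $m_y\ge0$ whenever the rule selects $v=+1$. In that case $z\cdot n(\theta)>g(S,\theta)$ for some $\theta\le\pi/2-\varepsilon$. If $m_y<0$, then~\eqref{eq:stadium} gives
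\[
\bar z\cdot n(\theta)\ge z\cdot n(\theta)+e_k(M\cos\theta-1)>g(S,\theta).
\]
So $\bar z$ lies strictly above the front. By (B1) one can move down from $\bar z$ within $G_S$, which contradicts $m_y<0$.

Hence $-vm_y\le m_y$ for both choices of $v$. The next sample $z'$ therefore satisfies, against every evader control,
\[
m\cdot(z'-z)\le h\bigl(\nu|m|+m\cdot(e_y+Jz)\bigr)+Ch^2 .
\]
Let $\bar z'$ be given by (B2) and put $\Delta=(z'-z)-(\bar z'-\bar z)$. Then $|\Delta|\le Ch$ and
\[
m\cdot\Delta\le h\,m\cdot J\zeta+Ch^2\le(1+M)h\,e_k^2+Ch^2 .
\]
The fold does not increase $\|\cdot\|_M$-distances, and $m(\cdot)$ is Lipschitz. Thus, as long as $e_k\le1$,
\begin{equation}\label{eq:aim}
e_{k+1}^2\le\|\zeta+\Delta\|_M^2\le\bigl(1+2(1+M)h\bigr)e_k^2+Ch^2 .
\end{equation}
For small $h$ it follows that $e_k^2\le Ch$ for all $kh\le T$.

\emph{Step 2: the far side.} Let $z(\cdot)$ be a uniform limit of plays with this $\varepsilon$ and $h\to0$. Since~\eqref{eq:dyn} is affine in the controls, $z(\cdot)$ solves it with $|u|\le\nu$ and $(v,\omega)$ in the square. In this step $(x,y)$ denotes $\pi z(t)$. By Step~1 and (B1), $(x,y)\in F^\uparrow$ and $(x,0)\in U_{T-t}$. Therefore
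\begin{equation}\label{eq:lateral}
x\sin\theta+y\cos\theta-g(T-t,\theta)\le y\cos\theta\qquad(0\le\theta\le\pi/2).
\end{equation}
Let $\sigma(t)$ be the maximum of the left side over $0\le\theta\le\pi/2-\varepsilon$, and put $\gamma=\rho_1\sin\varepsilon$. The function $\sigma$ is Lipschitz and $\sigma(0)\le0$. We show that $\dot\sigma\le0$ almost everywhere on $\{\sigma>\gamma\}$.

At such a time, \eqref{eq:lateral} gives $y>0$ and a maximizing angle $\theta<\pi/2-\varepsilon$. The approximating plays are outside $U^\varepsilon$ near this time. In the folded frame the limit therefore has $v=1$, and $\omega=-1$ where $x>0$. Bound $\sigma(t-s)$ from below by using the angle $\theta+s$ and~\eqref{eq:gdp}. Letting $s\downarrow0$ gives
\begin{equation}\label{eq:sigmadot}
\dot\sigma\le\dot x\sin\theta+\dot y\cos\theta+(y\sin\theta-x\cos\theta)+\cos\theta-\nu .
\end{equation}
Where $x>0$ we have $\dot x=u_x-y$ and $\dot y=u_y-1+x$, with $u$ reflected if necessary. The right side is then $u\cdot n(\theta)-\nu\le0$.

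At almost every time with $x=0$ we have $\dot x=0$ and $\dot y\le\nu-1$. If $\nu\ge1$, \eqref{eq:sigmadot} gives $\dot\sigma\le y\sin\theta-\nu(1-\cos\theta)$. This vanishes for $\theta=0$, and it is nonpositive for $\theta>0$ by Lemma~\ref{lem:axis}. If $\nu<1$, bound $\sigma(t-s)$ with the angle $\theta$ itself. As $g$ is nonincreasing in its first argument, $\dot\sigma\le\dot y\cos\theta\le0$.

Hence $\sigma\le\gamma$ on $[0,T]$. For $\theta>\pi/2-\varepsilon$ the same bound follows from~\eqref{eq:lateral}. Since $g\le\ell$, the folded limit stays in
\[
E_\gamma=\{z\in F^\uparrow:\ z\cdot n(\theta)\le\ell(\theta)+\gamma\ \text{for }0\le\theta\le\pi/2\}.
\]

\emph{Step 3: conclusion.} By~\eqref{eq:F}, the compact sets $E_\gamma$ decrease to $F$ as $\gamma\downarrow0$. For small $\varepsilon$ every limit play thus stays within $\delta/2$ of $K$. If no $h_0$ existed, the Arzel\`a--Ascoli theorem would give a limit play that reaches distance $\delta$. This proves the guarantee. Playing the rule against the feedback of (S3) then shows that the initial state lies in $K_T$.
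\end{proof}

Apply Lemma~\ref{lem:main} to the family of Lemma~\ref{lem:family}. Since $F_T\subset F_T^\uparrow\cap U_T$ by Lemma~\ref{lem:front}, both statements of Theorem~\ref{thm:rule} follow. \qed

\section{The escape time}\label{sec:time}
By Theorem~\ref{thm:rule} the top of each level set is the far front. The rest of its boundary comes from a problem in which only the evader moves freely.

\paragraph{Backing paths} A \emph{backing path} is a solution of
\begin{equation}\label{eq:back}
\dot z=u+e_y+Jz+\dot\kappa,\qquad z\in\Pi,\quad|u|\le\nu,
\end{equation}
where $\kappa$ is the normal reflection at $\partial\Pi$. Each component of $\dot\kappa$ is nonnegative and locally bounded, and acts only while the corresponding coordinate is $0$; for a one-sided sensor $\kappa_y\equiv0$. The field $Jz$ is skew and $\Pi$ is convex. So each measurable $u$ gives exactly one path, paths with the same $u$ never move apart, and weak convergence of $u$ gives locally uniform convergence of the path (Brezis 1973).

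A \emph{profile} is a function $Y:[0,\infty)\to\{-\infty\}\cup[0,\infty)$. Let $D_T[Y]$ be the closed set of those $z\in\Pi$ from which every backing path satisfies
\[
z(t)\in F^\uparrow\quad\text{and}\quad x(t)\le Y(T-t)\qquad(0\le t\le T).
\]
Let $(\mathcal TY)(T)$ be the largest $\xi\ge0$ such that
\[
(\xi,0)\in U_T\quad\text{and}\quad\{(x,y):0\le x\le\xi,\ y\ge b_T(x)\}\subset D_T[Y],
\]
or $-\infty$ if there is none. The map $\mathcal T$ is order preserving and $\mathcal TY\le Y$. We call $Y$ \emph{feasible} if $\mathcal TY=Y$. Finally, let $X(T)=\max\{x:z\in F_T\}$ be the half-width of the level set, with $\max\emptyset=-\infty$.

\begin{theorem}[Level sets of the escape time]\label{thm:time}
Let $K$ be admissible and $\nu>0$. Then $X$ is the largest feasible profile, and
\[
F_T=U_T\cap D_T[X]\qquad(T\ge0).
\]
The iterates of $\mathcal T$, started from the constant profile $\max_Fx$, decrease pointwise to $X$.
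\end{theorem}
\begin{proof}
\emph{Backing paths preserve $G_T=F_T^\uparrow$.} Take a backing path from a point of $G_T$, and repeat the estimate~\eqref{eq:aim} along it with $M=0$ and $v=-1$. The only new term is $m\cdot\Delta\kappa$, where $\Delta\kappa$ is the reflection during one step. Its component $\Delta\kappa_i\in[0,Ch]$ is nonzero only if $z_i\le Ch$, and $m_i=z_i-\bar z_i\le z_i$. So the new term is at most $Ch^2$. Letting $h\to0$ gives $z(t)\in G_{T-t}$. Hence $G_T\subset D_T[X]$. By (B1), $X$ is feasible, and $F_T\subset U_T\cap D_T[X]$.

\emph{A feasible profile gives a backing family.} Let $Y$ be feasible. The sets $D_T[Y]$ satisfy (B1) by definition. For (B2), follow the backing path from $\bar z$ with $u=\nu\hat m$ (or $u=0$ if $m=0$) for a time $h$. It ends at a point $\bar z'\in D_{T-h}[Y]$, and
\[
\bar z'-\bar z=h(u+e_y+J\bar z)+\Delta\kappa+O(h^2).
\]
A component $\Delta\kappa_i$ is nonzero only if $\bar z_i\le Ch$, and then $m_i\ge\min(0,z_i-\bar z_i)\ge-Ch$. Thus $m\cdot\Delta\kappa\ge-Ch^2$, and (B2) holds. Lemma~\ref{lem:main} now gives $U_T\cap D_T[Y]\subset F_T$. Taking $Y=X$ proves the formula for $F_T$. Applying the inclusion to the point of the front above $Y(T)$ gives $Y\le X$.

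\emph{Iteration.} The iterates $Y_j$ decrease and stay above $X$. Their limit $Y_\infty$ satisfies $D_T[Y_\infty]=\bigcap_jD_T[Y_j]$. It is therefore feasible, and so equals $X$.
\end{proof}

For a one-sided sensor, a finite-dimensional family of paths suffices. Let $z_c=(-1,0)$, and let $R_t$ be the counterclockwise rotation by $t$. A \emph{run} from $z$ is a path
\[
t\mapsto z_c+R_t(z-z_c+tq),\qquad|q|\le\nu,
\]
that stays in $\{x\ge0\}$. It is a straight motion of the evader in the ground frame. A \emph{test path} is either a run, or a run to the axis followed by a stay on the axis with $\Delta y\ge(1-\nu)\Delta t$ and then by a second run. Pieces may have zero duration.

\begin{proposition}[Three pieces suffice]\label{prop:test}
For a one-sided admissible sensor, the formula for $F_T$ and the characterization of $X$ as the largest feasible profile remain true if $D_T[Y]$ is defined by the end points of test paths of duration $t\le T$.
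\end{proposition}
\begin{proof}
Runs are backing paths, and so is sliding down the axis with $\dot y=1-\nu$ while $y\ge0$. Since $F_T^\uparrow$ is closed under moving up, a test path from $F_T^\uparrow$ ends in $F_{T-t}^\uparrow$. So the modified set $D_T[X]$ still contains $F_T^\uparrow$. It remains to show that the modified sets lie in the original ones. For this we show that any point $z_1$ reached from $z$ at time $t$ by a backing path is also reached by a test path.

Suppose first that no backing path between two given events meets the axis at an intermediate time, and choose one that minimizes $\int|u|^2$. On a compact subinterval, replace $q(s)=R_{-s}u(s)$ by a convex combination of $q$ and its mean. This preserves the end points and the speed bound, and for a small weight the path stays off the axis. It lowers $\int|u|^2$ unless $q$ is constant. So the minimizer is a run.

If some backing path from $z$ to $z_1$ meets the axis, use compactness to choose one with the latest contact, at $(0,y_2)$ and time $t_2$. Among the backing paths from $z$ to that event, choose one with the earliest contact, at $(0,y_0)$ and time $t_0$. By the preceding paragraph, the parts before $t_0$ and after $t_2$ can be replaced by runs. Finally $y_2-y_0\ge(1-\nu)(t_2-t_0)$, because $\dot y=u_y+1+x\ge1-\nu$.
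\end{proof}

\section{The game of kind and the sectors}\label{sec:sectors}
\subsection{When surveillance can last for ever}
\begin{corollary}\label{cor:kind}
For an admissible sensor of range $\rho_K=\max_K\rho$, the holding region is nonempty if and only if $\nu\le1$ and $\rho_K\ge\nu$. Every rightmost point of $K_\infty\cap Q$ has $y\ge\nu$.
\end{corollary}
\begin{proof}
If $\nu>1$, then $g(T,0)=\ell(0)-(\nu-1)T$, so $F_T$ is empty for large $T$. Now let $z$ be a rightmost point of $K_\infty\cap Q$. By compactness its abscissa is $\lim_{T\to\infty}X(T)$. By Theorem~\ref{thm:time}, the backing path from $z$ with $u=(\nu,0)$ cannot move to the right. Hence $y\ge\nu$, and so $\rho_K\ge\nu$. Conversely $(0,\rho_K)\in K$ by (A1), and the response $v=u_y$, $\omega=-u_x/\rho_K$ keeps the state at that point.
\end{proof}
The last response is the familiar control of a point ahead of the axle (Lawton et al.\ 2003). In dimensional terms, the evader's speed may exceed neither the pursuer's speed nor the product of its turn rate and its range. The aperture does not enter.

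\subsection{The slower or equally fast evader}
For $\beta\ge0$ put
\[
\Gamma_\beta(\tau;z)=(x+1)\cos(\beta+\tau)-y\sin(\beta+\tau)-\cos\beta+\nu\tau .
\]
For $\beta=\alpha$ this is the scalar function of the primaries in Ruiz (2026a). The finite range brings in the case $\beta=0$.

\begin{corollary}\label{cor:slow}
Let $\nu\le1$, and let $K$ be the sector of half-angle $0<\alpha\le\pi/2$ and range $L$.
\begin{enumerate}[label=(\alph*)]
\item $F_T$ is the set of $z\in U_T$ such that
\begin{equation}\label{eq:slow}
\begin{aligned}
\Gamma_\alpha(\tau;z)&\le0&&\text{for }0\le\tau\le\min(T,\pi/2-\alpha),\\
\Gamma_0(\tau;z)&\le X(T-\tau)&&\text{for }0\le\tau\le\min(T,\pi/2).
\end{aligned}
\end{equation}
In particular $K_T$ is convex. Moreover, $X$ is the largest nonincreasing profile, bounded by $L\sin\alpha$, for which the front point $(X(T),b_T(X(T)))$ exists and satisfies~\eqref{eq:slow} whenever $X(T)\ge0$.
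\item Let $L\ge\nu$ and $U_\infty=\bigcap_TU_T$. Let $P$ be the set of $z\in U_\infty$ with $\Gamma_\alpha(\tau;z)\le0$ for $0\le\tau\le\pi/2-\alpha$, and let $\xi=\max\{x:z\in P,\ y\ge\nu\}$. Then
\[
K_\infty\cap Q=\{z\in P:\ \Gamma_0(\tau;z)\le\xi\ \text{for }0\le\tau\le\pi/2\}.
\]
\item For the disc of radius $L$, the sets $F_T$ are those of the sector with $\alpha=\pi/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $Y\le L\sin\alpha$ be nonincreasing. We show that $D_T[Y]$ is described by~\eqref{eq:slow} with $Y$ in place of $X$. The two constraints on a backing path read $\Gamma_\alpha(0;z(t))\le0$ and $\Gamma_0(0;z(t))\le Y(T-t)$. With $\psi=\beta+t-s$,
\[
\frac{d}{ds}\Gamma_\beta(t-s;z(s))=u\cdot(\cos\psi,-\sin\psi)-\nu+\dot\kappa_x\cos\psi .
\]
For $\beta+t\le\pi/2$, the control $u=\nu(\cos\psi,-\sin\psi)$ makes this nonnegative. So~\eqref{eq:slow} is necessary.

Conversely, fix a backing path, a time $t\le T$ and $\beta\in\{0,\alpha\}$. Let $s_0$ be the last time in $[0,t]$ at which $s=0$, $x(s)=0$ or $\psi=\pi/2$, and put $\tau=t-s_0$. The derivative above is nonpositive after $s_0$. Also $y$ is nondecreasing, because $\nu\le1$. In each of the three cases,
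\[
\Gamma_\beta(0;z(t))\le\Gamma_\beta(\tau;z(s_0))\le\Gamma_\beta(\tau;z(0)).
\]
Since $Y(T-\tau)\le Y(T-t)$, \eqref{eq:slow} is sufficient.

The inequalities~\eqref{eq:slow} survive moving left or up, so feasibility need only be checked at the front point above $Y(T)$. Theorem~\ref{thm:time} now applies. All constraints are convex in the unfolded state, because $|x|$ enters them with a nonnegative coefficient.

(b) Corollary~\ref{cor:kind} and (a) give $\lim X(T)\le\xi$. For the reverse inequality we check that the constant profile $\xi$ is feasible. The front point $z=(\xi,b_T(\xi))$ lies on or above the maximizer that defines $\xi$. So it satisfies the first line of~\eqref{eq:slow} and has $y\ge\nu$. For $0\le\tau\le\pi/2$,
\[
\Gamma_0(\tau;z)-\xi\le-(\xi+1)(1-\cos\tau)+\nu(\tau-\sin\tau)\le0 .
\]
Hence $X\ge\xi$, and (b) follows from (a).

(c) Since $\dot y\ge0$, backing paths never reflect at $y=0$. The two sensors therefore have the same $U_T$ and the same $D_T[Y]$.
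\end{proof}

The lines $\Gamma_\beta(\tau;\cdot)=\text{const}$ envelop involutes of the circle of radius $\nu$ about $(-1,0)$. The half-planes of $U_\infty$ with $\theta>\arccos\nu$ envelop an involute of the circle of radius $\nu$ about $(1,0)$. So, besides the barrier of the unbounded cone, the holding region can have two more barriers: one issued from the range circle, and one with a vertical tangent at $(\xi,\nu)$.

\subsection{The faster evader}\label{sec:faster}
Let $W_c$ be the escape time from the unbounded cone of half-angle $\alpha<\pi/2$, computed by Ruiz (2026a,b). For $z\in F$ let $W_f(z)=\sup\{T:z\in U_T\}$ be the time at which the far front passes $z$.

The formula $W=\min(W_c,W_f)$ is false in general. Take $\nu\le\sin\alpha$ and $\int_0^\nu\arcsin s\,ds\le L<\nu$. Then $W_c\equiv\infty$ (Ruiz 2026a, Proposition~3(a)), and $W_f(0)=\infty$ by~\eqref{eq:g}. Yet $W$ is bounded, by Corollary~\ref{cor:kind}. For a faster evader the formula does hold once the range is long.

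We use three results for $\nu>1$. The relay $v=-1$, $\omega=-\sgn x$ is optimal in the cone (Ruiz 2026b, Theorems~1--4). The bound $W_c\le\rho/(\nu-1)$ holds (Ruiz 2026a, Proposition~3(c)). Finally, $W_c(0,y)=W_E+(y-y_E)/(\nu-1)$ for $y\ge y_E$, where $y_E$ and $W_E$ are the explicit constants of Ruiz (2026b, Sections~3.2--3.3), which satisfy $(\nu-1)W_E\le y_E<\nu$.

\begin{corollary}\label{cor:fast}
Let $\nu>1$, and let $K$ be the sector of half-angle $0<\alpha<\pi/2$ and range $L\ge2\nu/\cos\alpha+\pi/2-1$. Then $W=\min(W_c,W_f)$ on $F$, and
\[
\max_KW=\frac{W_E}{2}+\frac{L-y_E}{2(\nu-1)} .
\]
\end{corollary}
\begin{proof}
Let $\Cc_T$ be the part of $\{W_c\ge T\}$ in $Q$. Inside the cone, folded relay solutions are exactly the backing paths. So $\Cc_T$ consists of the points from which all backing paths stay in the cone until $T$, and Theorem~\ref{thm:time} gives $F_T\subset U_T\cap\Cc_T$. On any bounded set, $\Cc_T$ agrees with the level set of a sector of sufficiently long range. By Lemma~\ref{lem:turn} and Theorem~\ref{thm:rule}, it is therefore closed under turning and under moving up.

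For the present sensor,
\begin{equation}\label{eq:gfast}
g(T,\theta)=L-(\nu-1)T-\int_{(\theta-T)_+}^{\theta}(1-\cos t)\,dt .
\end{equation}
This is nonincreasing in $\theta$. Turning a point of $Q$ by an angle $a$ gives a point $z'$ with $z'\cdot n(\theta)\le z\cdot n(\min(\theta+a,\pi/2))$, so $U_T\cap Q$ is closed under turning too. A point of $\Cc_S$ with $y\le\nu$ has $(\nu-1)S\le\rho\le\nu/\cos\alpha$. By~\eqref{eq:gfast} and the assumption on $L$, it lies in $U_S$.

Let $Y(T)$ be the largest abscissa in $U_T\cap\Cc_T$; this is nonincreasing and at most $L\sin\alpha$. Consider a backing path from a point of $\Cc_T$ with $x\le Y(T)$. It stays in $\Cc_{T-t}$. While $y\le\nu$ it lies in $U_{T-t}$, so $x\le Y(T-t)$. While $y>\nu$, $x$ does not increase and $Y(T-t)$ does not decrease. Hence $\Cc_T\cap\{x\le Y(T)\}\subset D_T[Y]$. By the closure properties above, $Y$ is feasible. Theorem~\ref{thm:time} then gives $U_T\cap\Cc_T\subset F_T$.

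By Lemma~\ref{lem:turn}, $W$ attains its maximum on the axis, where $W_c$ is nondecreasing and $W_f$ is nonincreasing in $y$. The integral in~\eqref{eq:gfast} is at most $1-\cos\theta$, so $W_f(0,y)=(L-y)/(\nu-1)$ for $1\le y\le L$. The two functions agree at $y=\frac12(L+y_E-(\nu-1)W_E)$, which exceeds $\nu$. Their common value there is the stated maximum.
\end{proof}

\section{Higher dimensions}\label{sec:dim}
Let a vehicle in $\R^d$, $d\ge3$, move forward or backward along its heading with curvature at most $1$. With $z=(\xi,y)\in\R^{d-1}\times\R$,
\[
\dot\xi=u_\xi+y\,\omega,\qquad\dot y=u_y-v-\omega\cdot\xi,\qquad|u|\le\nu,\quad|\omega|\le|v|\le1,
\]
where now $\omega\in\R^{d-1}$. The facts (S1)--(S3) hold with the square replaced by $\{|v|\le1,\ |\omega|\le1\}$ and with $p(z,m)=ym_\xi-m_y\xi$.

\begin{theorem}[Sensors of revolution]\label{thm:dim}
Let $K$ be admissible and $\nu>0$. The escape time for the sensor $\{(\xi,y):(|\xi|,y)\in K\}$ is $W(|\xi|,y)$. The guarantee of Theorem~\ref{thm:rule} holds for the rule~\eqref{eq:rule}, applied at each sampling time in a plane through the heading axis and the evader.
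\end{theorem}
\begin{proof}
Consider a closed set invariant under the orthogonal maps of $\xi$. Its distance from a point of a plane through the axis equals the distance from that point to its section by the plane. Each of its proximal normals lies, together with its base point, in such a plane, where~\eqref{eq:normal} takes its planar form. So the set is stable if and only if its section is. The largest stable set is invariant, hence it is obtained by revolving $\Kk$.

In Step~1 of Lemma~\ref{lem:main}, revolve the unit ball of $\|\cdot\|_M$ and take $\bar z$, $\bar z'$ and $m$ in the chosen plane. The evader enters only through $m\cdot u\le\nu|m|$, so~\eqref{eq:aim} is unchanged. In Step~2, the pair $(|\xi|,y)$ obeys the planar equations where $\xi\ne0$, and $\frac{d}{dt}|\xi|=0$ almost everywhere on $\{\xi=0\}$. The rest of the proof is the same.
\end{proof}

\section{Conclusion}\label{sec:concl}
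For a Reeds--Shepp pursuer with an admissible sensor, a finite range adds a single ingredient to the relay of the unbounded cone: an explicit front beyond which the car must drive toward the evader. The lateral shape of the sensor determines the states from which surveillance succeeds, but not how the pursuer should move. The argument relies on the car being able to turn at full rate whichever way it drives, so that steering and speed can be chosen separately. It does not apply to Dubins or differential-drive pursuers. Sectors with $\pi/2<\alpha<\pi$, the list of singular surfaces of $W$, and the zero-tolerance value at the remaining states are not treated here.

\appendix
\section{The values with zero tolerance}\label{app:zero}
Let $V_E$ and $V_P$ be the values of the first strict exit time from $K$ when the evader or the pursuer, respectively, uses a nonanticipative strategy, with the pursuer restricted to the bow tie. They can differ at special states, as at the corner of the holding region of the cone (Ruiz 2026a, Theorem~2).

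\begin{proposition}\label{prop:zero}
For every admissible sensor, $V_E\le W$ and $V_P\le W$ on $K$. Let $K$ be the sector of half-angle $\alpha\le\pi/2$ and range $L$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu\le1$, then $V_E=V_P=W$ at every interior point of $K$ at which $W$ is continuous.
\item If $\nu>1$ and $z$ is fixed, then $V_E(z)=V_P(z)=W(z)$ for almost every $(\alpha,L)$ such that $z\in K$.
\end{enumerate}
\end{proposition}
\begin{proof}
A sampled feedback is itself nonanticipative, and it defines a play against every nonanticipative strategy of the opponent (Ruiz 2026a, Appendix~B). Its guarantee therefore bounds both values. Thus (S3) gives the upper bounds.

(a) Let $T<W(z)$. Then $z$ is interior to the convex symmetric set $K_T$, which therefore contains a disc of radius $r>0$ about a point $c$ of the axis. Put $\lambda(s)=1-\eta e^{As}$, with $A$ large and then $\eta>0$ small. Map the stable set $\Kk\cap\{s\le T\}$ by
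\[
(s,w)\mapsto\bigl(s,\ c+\lambda(s)(w-c)\bigr).
\]
Up to a positive factor, a proximal normal $(\mu,m)$ becomes $(\lambda\mu+A(1-\lambda)\,m\cdot(w-c),\ m)$. By convexity, $m\cdot(w-c)\ge r|m|$. In~\eqref{eq:normal}, scaling $\mu$ and moving the base point lose at most $C(1-\lambda)|m|$, with $C$ independent of $A$ and $\eta$. So the image is stable if $A\ge C/r$. For small $\eta$ it contains $(T,z)$. Its slices lie in the admissible sensor $K'=c+(1-\eta)(K-c)$, which is contained in the interior of $K$. Theorem~\ref{thm:rule} for $K'$ gives $V_E,V_P\ge T$.

(b) Let $K'$ be the sector with parameters $\alpha'<\alpha$ and $L'<L$, and let $z\in K'_T$. Use the rule for $K'$ with tolerance $\delta$. Fix a small $\eta>0$ and put $r=(\nu-1)\eta/4$. If $\rho\le r$ at a time $t\le T-\eta$, the evader could switch to $u=(0,-\nu)$ and reach $y\le-r$ by time $t+\eta$. For $\delta<r$ this contradicts Theorem~\ref{thm:rule}. For small $\delta$, every point within $\delta$ of $K'$ with $\rho>r$ lies in $K$. Hence $V_E,V_P\ge T-\eta$, and both values are at least the escape time for $K'$. The escape time at $z$, set to $0$ outside the sector, is nondecreasing in $\alpha$ and in $L$. It is therefore continuous at almost every $(\alpha,L)$.
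\end{proof}

\end{document}
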